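# A Short Proof of the Phase Transition for the Largest Sample Correlation of Equi-correlated Normal Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ observations from a $p$-variate normal population whose coordinates have unit variances and a common correlation $\rho_n\ge 0$, where $p\to\infty$ and $\log p=o(n^{1/3})$. Fan and Jiang proved that the largest off-diagonal sample correlation has a Gumbel limit, a normal limit, or the convolution of the two as its limit, according as $\rho_n\sqrt{\log p}$ tends to zero, to infinity, or to a positive constant. They assumed $\sup_n\rho_n<1$. They obtained the same transition for the sample covariances of a centered population when $\sup_n\rho_n<1/2$. We give one short, self-contained proof of both theorems under these assumptions. After two rotations, every tail probability needed involves only one normal and three chi-square variables, all independent, and Stirling's formula evaluates it. No general moderate deviation theorem or high-dimensional central limit theorem is used. Two more tail estimates extend the covariance theorem to $\sup_n\rho_n<1$, still under $\log p=o(n^{1/3})$.

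**Keywords:** largest sample correlation, equi-correlation, phase transition, Gumbel distribution, rotation invariance, Poisson approximation.

**MSC(2010):** Primary 62H10, 62E20; Secondary 60F05.

## 1 Introduction

The largest entry of a sample correlation matrix is a standard statistic for detecting dependence among many variables. This paper concerns its limiting law for a normal population in which all pairs of variables are equally correlated. The law is known, and our purpose is to derive it by an elementary argument.

Let $X_1,\dots,X_n$ be independent with distribution $N_p(\mu,\mathbf R)$, where

$$\mathbf R=(1-\rho_n)\mathbf I_p+\rho_n\mathbf 1\mathbf 1',\qquad 0\le\rho_n<1. \tag{1.1}$$

Write $(X_1,\dots,X_n)'=(x_{ki})_{n\times p}$, and let $\bar x_i$ be the mean of the $i$th column. The Pearson correlation of columns $i$ and $j$ is

$$\hat\rho_{ij}=\frac{\sum_{k=1}^n(x_{ki}-\bar x_i)(x_{kj}-\bar x_j)}{\sqrt{\sum_{k=1}^n(x_{ki}-\bar x_i)^2}\sqrt{\sum_{k=1}^n(x_{kj}-\bar x_j)^2}}.$$

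For data with i.i.d. entries, enough moments and $p$ proportional to $n$, Jiang [10] showed that $\max_{i<j}|\hat\rho_{ij}|$ has a Gumbel limit. Zhou [17] weakened the moment assumption, and Liu *et al.* [14] allowed $p$ to grow polynomially. Cai and Jiang [3, 4] and Shao and Zhou [15] treated exponentially large $p$. Jiang and Pham [11] studied normal populations with autoregressive and Toeplitz covariance matrices.

Fan and Jiang [7] discovered the phase transition for the model (1.1) and proved it for $\log p=o(n^{1/3})$. They apply the Chen–Stein method [1] conditionally on a common factor. The conditional tails are estimated by the moderate deviation theorems of Linnik [13] and Chen *et al.* [5], and a coupling then separates the normal component from the Gumbel component. Covariances and correlations are handled separately. In the preprint version, the argument comprises eighteen lemmas and two propositions.

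The closest later work is that of Heiny *et al.* [8, Propositions 4.1 and 4.2], who give a much shorter derivation. It covers sub-Gaussian factor models and removes the restriction $\sup_n\rho_n<1/2$ for covariances, but it assumes $\log p=o(n^{1/5})$. It rests on two substantial results. One is the high-dimensional central limit theorem of Koike [12]. The other is their own limit theorem for the maximum of a sparsely equi-correlated Gaussian field, which is proved by the Chen–Stein method with a truncation. Sharper high-dimensional central limit theorems have since been obtained; see Chernozhukov *et al.* [6].

We show that, for normal populations, none of these results is needed, even in the full range $\log p=o(n^{1/3})$. Our proof consists of four short lemmas and one proposition, all proved below. Its analytic inputs are the formulas of Stirling and Taylor, the Gaussian tail asymptotic and the classical central limit theorem.

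Throughout, limits are taken as $n\to\infty$, and we abbreviate $\rho=\rho_n$ and $\ell=\log p$. The standard normal tail function is $\bar\Phi$. The symbols $\xrightarrow{d}$, $\overset{d}{=}$, $O_p$ and $o_p$ have their usual meanings.

Section 2 states the theorems and explains the method. Section 3 contains the proofs.

## 2 Main results and discussions

The two statistics of interest are

$$J_n=\max_{1\le i<j\le p}\frac1n\sum_{k=1}^n x_{ki}x_{kj}\qquad\text{and}\qquad L_n=\max_{1\le i<j\le p}\hat\rho_{ij}.$$

Put

$$b_p=2\sqrt{\log p}-\frac{\log\log p}{4\sqrt{\log p}},\qquad K=\frac1{4\sqrt{2\pi}}.$$

Let $\xi$ and $\phi$ be independent, with $\xi\sim N(0,1)$ and $P(\phi\le x)=\exp(-Ke^{-x/2})$ for $x\in\mathbb R$.

### 2.1 Main results

The first two theorems are Theorems 2.1 and 2.2 of [7].

**THEOREM 2.1** *In the model (1.1), let $\mu=\mathbf 0$, $\sup_n\rho_n<1/2$, $p=p_n\to\infty$ and $\log p=o(n^{1/3})$. Define $\mu_1=\sqrt n\,\rho_n+\sqrt{1-\rho_n^2}\;b_p$.*

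*(i) If $\rho_n\sqrt{\log p}\to0$, then $4\sqrt{\log p}\,(\sqrt nJ_n-\mu_1)\xrightarrow{d}\phi$.*

*(ii) If $\rho_n\sqrt{\log p}\to\lambda\in(0,\infty)$, then $\dfrac{\sqrt nJ_n-\mu_1}{\sqrt2\rho_n}\xrightarrow{d}\xi+\dfrac{\phi}{4\sqrt2\,\lambda}$.*

*(iii) If $\rho_n\sqrt{\log p}\to\infty$, then $\dfrac{\sqrt nJ_n-\mu_1}{\sqrt2\rho_n}\xrightarrow{d}\xi$.*

**THEOREM 2.2** *In the model (1.1), let $\mu$ be arbitrary, $\sup_n\rho_n<1$, $p=p_n\to\infty$ and $\log p=o(n^{1/3})$. Define $\mu_2=\sqrt{n-1}\,\rho_n+(1-\rho_n)\sqrt{1+2\rho_n-\rho_n^2}\;b_p$.*

*(i) If $\rho_n\sqrt{\log p}\to0$, then $4\sqrt{\log p}\,(\sqrt{n-1}L_n-\mu_2)\xrightarrow{d}\phi$.*

*(ii) If $\rho_n\sqrt{\log p}\to\lambda\in(0,\infty)$, then $\dfrac{\sqrt{n-1}L_n-\mu_2}{\sqrt2\rho_n}\xrightarrow{d}\xi+\dfrac{\phi}{4\sqrt2\,\lambda}$.*

*(iii) If $\rho_n\sqrt{\log p}\to\infty$, then $\dfrac{\sqrt{n-1}L_n-\mu_2}{\sqrt2\rho_n(1-\rho_n)}\xrightarrow{d}\xi$.*

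Fan and Jiang asked whether Theorem 2.1 persists for $\rho_n\ge1/2$. Heiny *et al.* [8] showed that it does when $\sup_n\rho_n<1$ and $\log p=o(n^{1/5})$. Our method gives this under the original growth condition.

**THEOREM 2.3** *Theorem 2.1 remains true if $\sup_n\rho_n<1/2$ is replaced by $\sup_n\rho_n<1$ and its other assumptions are kept.*

### 2.2 Discussions

1. *Method of proof.* The argument has three steps.

   a) We rotate the sample space so that the common factor lies on the first axis. The factor then enters only through its length. A Taylor expansion writes either statistic, up to a negligible error, as a standardized chi-square term plus an *independent* maximum $\max_{i<j}T_{ij}$.

   b) Each $T_{ij}$ depends only on the $i$th and $j$th members of an i.i.d. sequence. Its maximum is therefore governed by the two probabilities $P(T_{12}>s)$ and $P(T_{12}>s,\,T_{13}>s)$. The second is at most $P(T_{12}+T_{13}>2s)$.

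   c) A second rotation, now in $\mathbb R^3$, turns both $T_{12}$ and $T_{12}+T_{13}$ into linear combinations of one normal and three chi-square variables, all independent. Their joint density is explicit. Both tails are thus read off from the Gaussian measure of a half-space, and only two variances have to be computed.

2. *The assumptions.* The condition $\log p=o(n^{1/3})$ controls the cubic term of the chi-square log-density in Lemma 3.3 and the Taylor remainder in Lemma 3.4. Step b) needs $\mathrm{Corr}(T_{12},T_{13})$ to stay below $1/3$. This correlation is $\rho/(1+\rho)$ for $J_n$, which explains the threshold $1/2$, and it never exceeds $1/4$ for $L_n$. Normality is essential to the rotations, so our method does not reach the non-Gaussian models of [8].

3. *Sources.* The factor representation, the passage from $n$ to $n-1$, and the plan of isolating the length of the factor come from [7]. The linearization of $\hat\rho_{ij}$ is the delta method, used also in [7, 8, 11]. Lemma 3.2 is a known bound of the type in Silverman and Brown [16], Barbour and Eagleson [2] and Arratia *et al.* [1]. We prove it by the familiar device of differentiating a generating function, as in Janson [9]. Diagonalizing a Gaussian quadratic form and expanding the gamma density are classical techniques. The idea of truncating in order to pass the correlation $1/3$, which we use only for Theorem 2.3, is taken from [8]. The contribution of this paper is the reduction of all the estimates to the single four-dimensional computation in Lemma 3.3.

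## 3 Proofs

We assume throughout that $p\to\infty$ and $\ell^3/n\to0$. The two statistics are treated together through the convention

$$(m,\kappa)=(n,0)\ \text{ for } J_n,\qquad (m,\kappa)=(n-1,\rho)\ \text{ for } L_n.$$

In both cases $d=m-1$.

### 3.1 A representation of the two statistics

Let $\chi,g_1,\dots,g_p,y_1,\dots,y_p$ be independent. Here $\chi\ge0$, $\chi^2$ is chi-square with $m$ degrees of freedom, $g_i\sim N(0,1)$, and $y_i\sim N_d(\mathbf 0,\mathbf I_d)$. For $1\le i,j\le p$, define

$$S_{ij}=\frac1m\Big[\rho\chi^2+\sqrt{\rho(1-\rho)}\,\chi\,(g_i+g_j)+(1-\rho)(g_ig_j+y_i'y_j)\Big]. \tag{3.1}$$

**LEMMA 3.1** *If $\mu=\mathbf 0$, then $J_n\overset d=\max_{i<j}S_{ij}$. For any $\mu$, $L_n\overset d=\max_{i<j}S_{ij}/\sqrt{S_{ii}S_{jj}}$.*

**Proof.** We may take the $i$th column of the data matrix to be $(Ex_{1i})\mathbf 1+\sqrt\rho\,z+\sqrt{1-\rho}\,z_i$, where $z,z_1,\dots,z_p$ are independent standard normal vectors in $\mathbb R^n$. Centering a column projects it orthogonally onto $\mathbf 1^\perp$. This removes the mean and turns $z,z_1,\dots,z_p$ into independent standard normal vectors of that $(n-1)$-dimensional space. In both cases, then, we need the inner products of the vectors $\sqrt\rho\,z+\sqrt{1-\rho}\,z_i$ in a space of dimension $m$.

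Given $z$, choose an orthonormal basis whose first vector is $z/\|z\|$. In this basis $z=(\chi,\mathbf 0)$ with $\chi=\|z\|$, and we write $z_i=(g_i,y_i)$. Given $z$, the vectors $(g_i,y_i)$ are i.i.d. standard normal, so they are independent of $z$. The inner products are $mS_{ij}$. ∎

With $\delta_{ij}$ the Kronecker symbol, set

$$Z=\frac{\chi^2-m}{\sqrt{2m}},\qquad W_{ij}=\frac{y_i'y_j-d\,\delta_{ij}}{\sqrt d}.$$

Then $Z\xrightarrow{d}N(0,1)$, and $Z$ is independent of all the $g_i$ and $W_{ij}$. The variables $g_i$ and $W_{ij}$ $(i\le j)$ are centered and pairwise uncorrelated. Each has variance $1$, except that $\mathrm{Var}(W_{ii})=2$.

### 3.2 Two technical tools

The first tool is a Poisson approximation for events indexed by pairs.

**LEMMA 3.2** *Let $U_1,\dots,U_p$ be i.i.d., with $p\ge3$. Let $A_{ij}=\{(U_i,U_j)\in B\}$, where $B$ is a symmetric measurable set. Put $q=P(A_{12})$, $q'=P(A_{12}\cap A_{13})$ and $\Lambda=\binom p2q$. Then*

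$$\Big|P\Big(\bigcap_{i<j}A_{ij}^c\Big)-e^{-\Lambda}\Big|\le p^3(q^2+q').$$

**Proof.** For a pair $e=\{i,j\}$, let $I_e$ be the indicator of $A_{ij}$. For $0\le t\le1$, put

$$f(t)=E\prod_e(1-tI_e),\qquad \Pi_e=\prod_{e'\cap e=\emptyset}(1-tI_{e'}).$$

Deleting some factors $1-tI_{e'}$ from such a product changes it by at most the sum of the corresponding $I_{e'}$. Fewer than $2p$ pairs meet $e$. Hence

$$\Big|E\Big[I_e\prod_{e'\ne e}(1-tI_{e'})\Big]-E[I_e\Pi_e]\Big|\le2pq',\qquad |E\Pi_e-f(t)|\le 2pq.$$

By independence, $E[I_e\Pi_e]=qE\Pi_e$. Summing over $e$ gives $|f'(t)+\Lambda f(t)|\le p^3(q^2+q')$. Since $f(0)=1$,

$$f(1)-e^{-\Lambda}=\int_0^1e^{-\Lambda(1-t)}\big(f'(t)+\Lambda f(t)\big)\,dt.$$

The probability in the statement is $f(1)$, so the bound follows. ∎

The second tool supplies every tail estimate in the paper.

**LEMMA 3.3** *Let $Y$ be a linear combination of the $g_i$ and $W_{ij}$, $1\le i,j\le3$, with nonrandom coefficients and $\mathrm{Var}(Y)=1$. Uniformly in $x\in\mathbb R$ and in the coefficients,*

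$$P(Y>x)=(1+o(1))\,\bar\Phi(x)+O(p^{-4}).$$

**Proof.** *Step 1: diagonalization.* Write $Y=\sum_{i\le3}a_ig_i+\mathrm{tr}(\mathbf A\mathbf W)$, where $\mathbf W=(W_{ij})_{3\times3}$ and $\mathbf A$ is symmetric. Multiplying the $d\times3$ matrix $(y_1,y_2,y_3)$ on the right by an orthogonal matrix $\mathcal O$ preserves its law. Thus $\mathcal O'\mathbf W\mathcal O\overset d=\mathbf W$. As $\mathbf W$ is independent of the $g_i$, we may assume that $\mathbf A$ is diagonal. Consequently

$$Y\overset d=c_0V_0+c_1V_1+c_2V_2+c_3V_3,\qquad \sum_kc_k^2=1,$$

where the $V_k$ are independent, $V_0\sim N(0,1)$, and $V_k=W_{kk}/\sqrt2$ for $k=1,2,3$.

*Step 2: the chi-square density.* Put $h=d/2$. Then $h+\sqrt h\,V_1$ has the gamma distribution with shape $h$ and scale $1$. So $V_1$ has density

$$\frac{h^{h-1/2}e^{-h}}{\Gamma(h)}\exp\Big\{(h-1)\log\Big(1+\frac u{\sqrt h}\Big)-u\sqrt h\Big\},\qquad u>-\sqrt h.$$

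By Stirling's formula, the first factor tends to $(2\pi)^{-1/2}$. Uniformly for $|u|\le4\sqrt\ell$, the exponent is $-u^2/2+O(\ell^{3/2}/\sqrt n)=-u^2/2+o(1)$.

For $|\theta|\le\sqrt h/2$ we also have

$$Ee^{\theta V_1}=e^{-\theta\sqrt h}\big(1-\theta/\sqrt h\big)^{-h}\le e^{\theta^2},$$

because $-w-\log(1-w)\le w^2$ for $|w|\le1/2$. Markov's inequality with $\theta=\pm2\sqrt\ell$ gives $P(|V_1|>4\sqrt\ell)\le2p^{-4}$ for large $n$. A standard normal variable obeys the same bound.

*Step 3: comparison.* On the cube $[-4\sqrt\ell,4\sqrt\ell]^4$, the density of $(V_0,\dots,V_3)$ is uniformly $1+o(1)$ times the standard normal density on $\mathbb R^4$. Both laws give mass at most $8p^{-4}$ to the complement of the cube. Apply this to the half-space $\{\sum_kc_ku_k>x\}$, whose standard normal measure is $\bar\Phi(x)$. ∎

Recall that $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. For a combination $Y$ of any positive variance, the lemma therefore gives

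$$P(Y>x)\le\exp\Big(-\frac{x^2}{2\,\mathrm{Var}(Y)}\Big)+O(p^{-4}),\qquad x\ge0. \tag{3.2}$$

Apply (3.2) to $\pm g_1$, $\pm W_{11}$ and $\pm W_{12}$ with $x=4\sqrt\ell$. Each of these probabilities is $O(p^{-4})$, so a union bound yields

$$\max_{i\le p}|g_i|+\max_{i,j\le p}|W_{ij}|=O_p(\sqrt\ell). \tag{3.3}$$

### 3.3 A proposition on the largest entry of the linearized matrix

For real numbers $\alpha=\alpha_n$ and $\beta=\beta_n$, define

$$H_i=\alpha g_i+\beta W_{ii},\qquad v=\mathrm{Var}(H_1)=\alpha^2+2\beta^2,\qquad T_{ij}=\frac{H_i+H_j+W_{ij}}{\sqrt{1+2v}}\quad(i\ne j). \tag{3.4}$$

Then $\mathrm{Var}(T_{12})=1$, and $r:=\mathrm{Cov}(T_{12},T_{13})=v/(1+2v)$.

**PROPOSITION 3.1** *If $\sup_n v<1$, then $G_n:=4\sqrt\ell\,\big(\max_{i<j}T_{ij}-b_p\big)\xrightarrow{d}\phi$.*

**Proof.** Fix $x\in\mathbb R$ and put $s=b_p+x/(4\sqrt\ell)$, so that $s^2=4\ell-\log\ell+x+o(1)$. We use Lemma 3.2 with $U_i=(g_i,y_i)$ and $A_{ij}=\{T_{ij}>s\}$. By Lemma 3.3 and the relation $\bar\Phi(s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$,

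$$q=P(T_{12}>s)\sim 2Ke^{-x/2}p^{-2}. \tag{3.5}$$

Hence $\Lambda\to Ke^{-x/2}$ and $p^3q^2\to0$.

The variance of $T_{12}+T_{13}$ is $2+2r$, and the hypothesis means that $\sup_n r<1/3$. So (3.2) gives

$$q'\le P(T_{12}+T_{13}>2s)\le e^{-s^2/(1+r)}+O(p^{-4})=p^{-4/(1+r)+o(1)}+O(p^{-4})=o(p^{-3}).$$

Therefore $P(G_n\le x)=P(\max_{i<j}T_{ij}\le s)\to\exp(-Ke^{-x/2})$. ∎

### 3.4 Proofs of Theorems 2.1 and 2.2

In (3.4), now take

$$\alpha=(1-\kappa)\sqrt{\frac{\rho}{1-\rho}},\qquad \beta=-\frac\kappa2,$$

and set $\sigma=(1-\rho)\sqrt{1+2v}$. Substituting the two values of $\kappa$ gives

$$\begin{aligned}&\text{for } J_n:&& v=\frac{\rho}{1-\rho},&&\sigma=\sqrt{1-\rho^2};\\ &\text{for } L_n:&& v=\rho-\frac{\rho^2}{2}\le\frac12,&&\sigma=(1-\rho)\sqrt{1+2\rho-\rho^2}.\end{aligned} \tag{3.6}$$

Let $Q_{ij}=S_{ij}$ in the case of $J_n$, and $Q_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ in the case of $L_n$.

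**LEMMA 3.4** *For any sequence $\rho_n\in[0,1)$,*

$$\max_{i<j}\Big|\sqrt m\,(Q_{ij}-\rho)-\sqrt2\,\rho(1-\kappa)Z-\sigma T_{ij}\Big|=O_p\Big(\frac{\ell}{\sqrt n}\Big).$$

**Proof.** All error terms in this proof are uniform in $i$ and $j$. Put $D_{ij}=\sqrt m\,\big(S_{ij}-\rho-(1-\rho)\delta_{ij}\big)$. By (3.1),

$$D_{ij}=\sqrt2\rho Z+\sqrt{\rho(1-\rho)}\,\frac{\chi}{\sqrt m}(g_i+g_j)+(1-\rho)\Big(\sqrt{\frac dm}\,W_{ij}+\frac{g_ig_j-\delta_{ij}}{\sqrt m}\Big).$$

We have $\chi/\sqrt m=1+O_p(n^{-1/2})$ and $\sqrt{d/m}=1+O(n^{-1})$. So (3.3) shows that

$$D_{ij}=\sqrt2\rho Z+\sqrt{\rho(1-\rho)}\,(g_i+g_j)+(1-\rho)W_{ij}+O_p(\ell/\sqrt n). \tag{3.7}$$

In particular, $\max_{i,j}|D_{ij}|=O_p(\sqrt\ell)$.

Next, for $i<j$,

$$\sqrt m\,(Q_{ij}-\rho)=D_{ij}-\frac\kappa2(D_{ii}+D_{jj})+O_p(\ell/\sqrt n). \tag{3.8}$$

For $J_n$ this holds with no error. For $L_n$, expand the function $u_0/\sqrt{u_1u_2}$ at $(\rho,1,1)$, where its gradient is $(1,-\rho/2,-\rho/2)$. With probability tending to one, all the triples $(S_{ij},S_{ii},S_{jj})$ lie within distance $1/2$ of that point. In this ball the second derivatives are bounded by an absolute constant. The error in (3.8) is therefore at most a constant times $\max_{i,j}D_{ij}^2/\sqrt m=O_p(\ell/\sqrt n)$.

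Substituting (3.7) into (3.8) gives the main term

$$\sqrt2\rho(1-\kappa)Z+(1-\kappa)\sqrt{\rho(1-\rho)}\,(g_i+g_j)+(1-\rho)\Big(W_{ij}-\frac\kappa2(W_{ii}+W_{jj})\Big).$$

This equals $\sqrt2\rho(1-\kappa)Z+\sigma T_{ij}$. ∎

**Proof of Theorems 2.1 and 2.2.** Let $\Delta_n$ denote $\sqrt nJ_n-\mu_1$ or $\sqrt{n-1}L_n-\mu_2$, as the case may be. By (3.6), the centering constant is $\sqrt m\,\rho+\sigma b_p$ in both cases. Since $\ell/\sqrt n=o(\ell^{-1/2})$, Lemmas 3.1 and 3.4 give

$$\Delta_n\overset d=\sqrt2\,\rho(1-\kappa)Z+\frac{\sigma G_n+o_p(1)}{4\sqrt\ell}. \tag{3.9}$$

By (3.6), the assumptions of either theorem imply $\sup_nv<1$, so Proposition 3.1 applies. As $Z$ and $G_n$ are independent, $(Z,G_n)\xrightarrow{d}(\xi,\phi)$. The three conclusions now follow from Slutsky's lemma.

*Case (i).* Here $\rho\sqrt\ell\to0$ and $\sigma\to1$. Multiplying (3.9) by $4\sqrt\ell$ gives the limit $\phi$.

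*Case (ii).* Here $\kappa\to0$ and $\sigma\to1$. Dividing (3.9) by $\sqrt2\rho$ gives the limit $\xi+\phi/(4\sqrt2\lambda)$.

*Case (iii).* Here $\rho(1-\kappa)\sqrt\ell\to\infty$, because $\sup_n\rho_n<1$, and $\sigma$ is bounded. Dividing (3.9) by $\sqrt2\rho(1-\kappa)$ gives the limit $\xi$. ∎

### 3.5 Proof of Theorem 2.3

The restriction $\sup_n\rho_n<1/2$ was used only to obtain $G_n\xrightarrow{d}\phi$. It suffices to prove this convergence when $\sup_n\rho_n<1$. In the case of $J_n$,

$$T_{ij}=\sqrt r\,(g_i+g_j)+\sqrt{1-2r}\,W_{ij},\qquad r=\frac\rho{1+\rho}.$$

Put $\epsilon=1-\sqrt{2r}$. This number lies in $(0,1]$ and is bounded away from zero. Keep $s$ as in Proposition 3.1, set $t=\sqrt{2\ell}$, and apply Lemma 3.2 to the events

$$A_{ij}=\{T_{ij}>s,\ g_i\le t,\ g_j\le t\}.$$

Since $P(\max_ig_i>t)\le p\bar\Phi(t)\to0$, we have $P(G_n\le x)=P(\bigcap_{i<j}A_{ij}^c)+o(1)$. It remains to estimate $q$ and $q'$.

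The variable $T_{12}+\sqrt2\epsilon g_1$ has variance $1+2\epsilon$, and $s+\sqrt2\epsilon t\sim2(1+\epsilon)\sqrt\ell$. By symmetry and (3.2),

$$\begin{aligned}0\le P(T_{12}>s)-q&\le2P\big(T_{12}+\sqrt2\epsilon g_1>s+\sqrt2\epsilon t\big)\\&\le p^{-2(1+\epsilon)^2/(1+2\epsilon)+o(1)}+O(p^{-4}).\end{aligned}$$

This is $o(p^{-2})$, because $2(1+\epsilon)^2/(1+2\epsilon)\ge2+2\epsilon^2/3$. The asymptotic formula for $P(T_{12}>s)$ in (3.5) did not use the bound on $v$. Hence $q\sim2Ke^{-x/2}p^{-2}$ as before.

The variable $T_{12}+T_{13}-\sqrt r\,g_1$ has variance $2-r=(3+2\epsilon-\epsilon^2)/2$, and $2s-\sqrt r\,t\sim(3+\epsilon)\sqrt\ell$. By (3.2) again,

$$\begin{aligned}q'&\le P\big(T_{12}+T_{13}-\sqrt r\,g_1>2s-\sqrt r\,t\big)\\&\le p^{-(3+\epsilon)^2/(3+2\epsilon-\epsilon^2)+o(1)}+O(p^{-4}).\end{aligned}$$

This is $o(p^{-3})$, because

$$\frac{(3+\epsilon)^2}{3+2\epsilon-\epsilon^2}=3+\frac{4\epsilon^2}{3+2\epsilon-\epsilon^2}\ge3+\epsilon^2.$$

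Lemma 3.2 now yields $P(G_n\le x)\to\exp(-Ke^{-x/2})$. ∎
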